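# The Exact Price of Overshoot Suppression in PID-Damped and General Momentum Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative damping is added to momentum methods to reduce overshoot. We ask how much acceleration can survive a given overshoot limit. We consider all methods whose step is a nonnegative combination of past gradients, with arbitrary memory and an arbitrary prescribed schedule. Whenever the minimizer of a quadratic is shifted, the iterates may pass it by at most a fraction $\delta\in(0,1)$ of the shift. We prove that the optimal number of iterations for a fixed accuracy is $\Theta(\kappa^{1/\nu})$. Here $\kappa$ is the condition number, and $\nu\in(1,2)$ is the unique order for which the Mittag-Leffler function $E_\nu(-t)$, $t\ge0$, has minimum $-\delta$. An overshoot of 10% thus corresponds to about $\kappa^{4/5}$ iterations, and 30% to about $\kappa^{2/3}$. The lower bound follows from a pointwise comparison with Bode's ideal loop. A constant-gain PID method needs $\Omega(\kappa)$ iterations, whereas $O(\log\kappa)$ cascaded PID stages approach the optimal exponent. The sign condition cannot be dropped for scheduled methods.

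**Keywords:** Accelerated gradient methods; PID control; Overshoot; Gain scheduling; Comparison principle; Mittag-Leffler function.

## 1. Introduction

On quadratics with condition number $\kappa$, the Heavy Ball (HB) and Nesterov Accelerated Gradient (NAG) methods reduce the iteration count from order $\kappa$ to order $\sqrt\kappa$ (Polyak, 1964; Nesterov, 2004). Their iterates, however, run past the minimizer. PID optimizers counter this with a gradient-difference term (Wang et al., 2020), and Aggregated Momentum does so with several velocity vectors (Lucas et al., 2019). Jian et al. (2026) derived convergence regions for the PID method under the Regularity Condition. They found that raising the derivative gain, which damps the oscillations, lowers the certified step size. This suggests a quantitative question: if the overshoot must not exceed $\delta$, what is the best possible dependence on $\kappa$?

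Existing analyses address other criteria. Robust control methods bound the convergence rate (Lessard et al., 2016; Wu et al., 2024), and Mohammadi et al. (2023) bound the transient growth of two-step methods. The closest work concerns the ideal loop $s^{-\nu}$ of Bode (1945), whose overshoot is independent of the loop gain. It is an established design target (Barbosa et al., 2004; Farokhi and Sandberg, 2011) and can be approximated by first-order sections (Oustaloup et al., 2000). In optimization, Yarotsky (2025) used fractional loops and their rational approximations to accelerate stochastic gradient descent, and obtained Mittag-Leffler responses. These works construct or analyze particular loops. They do not show that the ideal loop is optimal for a given overshoot.

The difficulty is that overshoot is a time-domain constraint and that a scheduled method has no transfer function. We instead treat the curvature as an evolution variable and prove a comparison principle in that variable. The contributions are the following.

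1) We prove a nonasymptotic lower bound on the error of every method with nonnegative weights and overshoot at most $\delta$. It covers gain schedules, scheduled restarts and unbounded memory.

2) We attain this bound up to a constant factor, which gives the exact exponent for every $\delta\in(0,1)$. We also show that logarithmically many PID stages approach it.

3) We examine negative weights. Combined with a period-two schedule, they restore the exponent $1/2$. Without a schedule, they give no first-order improvement as $\delta\to0$.

Section 2 sets up the model, and Section 3 states the comparison principle. Section 4 derives the optimal exponent, Section 5 gives numerical values, and Section 6 concludes. Proofs are in the Appendix.

## 2. Problem Formulation and Feedback Modeling

The Regularity Condition $RC(\mu,\lambda)$ requires
$$\langle\nabla f(x),x-x_*\rangle\ge\tfrac\mu2\|\nabla f(x)\|^2+\tfrac\lambda2\|x-x_*\|^2 .$$
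A quadratic satisfies it exactly when its Hessian spectrum lies in $[m,L]$, where $m,L=(1\mp\sqrt{1-\mu\lambda})/\mu$. Put $\kappa=L/m>1$. We work with these quadratics, one eigendirection at a time. Our lower bounds therefore apply to any guarantee for the whole RC class, while our upper bounds concern quadratics only.

### 2.1 Methods with gradient memory

With $g_j=\nabla f(x_j)$, consider
$$x_{k+1}=x_k-\sum_{j=0}^kh_{k,j}\,g_j .\tag{1}$$
The real weights $h_{k,j}$ are fixed in advance and may depend on $m$ and $L$. The method is *positive* if all $h_{k,j}\ge0$. It is *stationary* if $h_{k,j}=h_{k-j}$, and its filter is then $H(z)=\sum_jh_jz^j$.

The gain-scheduled PID method, started with $x_{-1}=x_0$ and $g_{-1}=0$, is
$$x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-\alpha_kg_k-\gamma_k(g_k-g_{k-1}).\tag{2}$$
It is positive when the gains are nonnegative and $\gamma_k\le\beta_k(\alpha_{k-1}+\gamma_{k-1})$. This includes scheduled HB. It also includes NAG with any nonnegative momentum schedule, written in its look-ahead points, where $\gamma_k=\alpha\beta_k$. Constant gains give the *PID stage*
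$$H(z)=\frac{\alpha+\gamma-\gamma z}{1-\beta z}.$$

### 2.2 Step response and overshoot

**Definition 1 (Overshoot).** Fix a curvature $q$ and a time $j\ge0$. Run (1) from $x_0=0$ with $g_k=q(x_k-r_k)$, where the minimizer $r_k$ is $0$ for $k<j$ and $1$ for $k\ge j$. For $k\ge j$ put
$$w_{k,j}(q)=x_k,\qquad e_{k,j}(q)=1-w_{k,j}(q).$$
The method has *overshoot at most $\delta$* if $e_{k,j}(q)\ge-\delta$ for all $k\ge j\ge0$ and $q\in[m,L]$.

The case $j=0$ is an ordinary optimization run, with relative error $e_k:=e_{k,0}$. The *settling time* $N_\varepsilon$ is the least $N$ such that $|e_k(q)|\le\varepsilon$ for all $k\ge N$ and $q\in[m,L]$.

For a scheduled method, Definition 1 requires the guarantee to hold whenever the shift occurs. For a stationary method all $j$ are equivalent, and
$$\mathcal E_q(z):=\sum_{k\ge0}e_k(q)z^k=\frac1{1-z+qzH(z)}.\tag{3}$$

For sequences with $a_0=b_0=0$, write $\Delta a_l=a_l-a_{l-1}$ and
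$$B_n(a,b)=\sum_{i,l\ge1,\ i+l\le n}\Delta a_i\,\Delta b_l=\sum_{l=1}^{n-1}a_{n-l}\,\Delta b_l .$$
This form is symmetric and involves only indices below $n$.

**Lemma 1 (Evolution in the Curvature).** Let $k=j+n$ with $n\ge1$, and put $a_l=w_{j+l,j}$ and $b_l=w_{k,k-l}$. Then
$$q\,\frac{d}{dq}w_{k,j}=w_{k,j}-B_n(a,b).\tag{4}$$
Moreover, for $1\le l\le n$,
$$\Delta a_l=q\sum_{i=j}^{j+l-1}h_{j+l-1,i}\,e_{i,j},\qquad \Delta b_l=q\sum_{i=k-l}^{k-1}e_{k,i+1}\,h_{i,k-l}.\tag{5}$$

## 3. Comparison with Bode's Ideal Loop

### 3.1 The reference response

For $1<\nu<2$ let
$$u_\nu(t)=E_\nu(-t^\nu)=\sum_{n\ge0}\frac{(-t^\nu)^n}{\Gamma(1+n\nu)},\qquad W=1-u_\nu .$$
The Laplace transform of $u_\nu$ is $s^{\nu-1}/(s^\nu+1)$, so $W$ is the closed-loop step response of $s^{-\nu}$. We use the following decomposition from Gorenflo and Mainardi (1997). With $\theta=\pi/\nu-\pi/2$,
$$u_\nu=\chi-\psi,\qquad \chi(t)=\tfrac2\nu\,\mathrm e^{-t\sin\theta}\cos(t\cos\theta),\qquad \psi(t)=\int_0^\infty\mathrm e^{-rt}K(r)\,dr,\tag{6}$$
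where
$$K(r)=\frac{|\sin\nu\pi|}{\pi}\,\frac{r^{\nu-1}}{r^{2\nu}+2r^\nu\cos\nu\pi+1}>0 .$$
In particular, $u_\nu$ and $u_\nu'$ are integrable and $u_\nu(t)\to0$.

**Lemma 2 (Shape of the Reference).** The function $u_\nu$ has a unique global minimizer $t_\nu$ on $[0,\infty)$, and $\delta_\nu:=-u_\nu(t_\nu)>0$. It decreases strictly on $[0,t_\nu]$, and $u_\nu''(t_\nu)>0$. Furthermore,
$$u_\nu(t_\nu/2)>0.\tag{7}$$

**Lemma 3 (Order and Overshoot).** The map $\nu\mapsto\delta_\nu$ is an increasing bijection from $(1,2)$ onto $(0,1)$. Its inverse $\nu(\delta)$ satisfies $\nu(\delta)-1\sim\delta\log(1/\delta)$ as $\delta\to0$.

### 3.2 The comparison principle

The form $B_n$ preserves order on nondecreasing sequences. A positive method, however, is guaranteed to move monotonically only until it first passes the minimizer. The next lemma needs monotonicity on only half of the range, and (7) supplies it.

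**Lemma 4 (Half-Range Inequality).** Let $a,b,c$ be sequences on $\{0,\dots,n-1\}$ that vanish at $0$, with $a\le c$, $b\le c$ and $c$ nondecreasing. If $a$ and $b$ are nondecreasing on $\{0,\dots,\lfloor n/2\rfloor\}$, then $B_n(a,b)\le B_n(c,c)$.

**Theorem 1 (Comparison Principle).** Let $\delta\in(0,1)$ and $\nu=\nu(\delta)$. Every positive method with overshoot at most $\delta$ satisfies
$$e_{j+n,j}(q)\ \ge\ u_\nu\!\big(t_\nu\,n\,(q/L)^{1/\nu}\big)\tag{8}$$
for all $j\ge0$, $q\in[m,L]$ and $0\le n\le(L/q)^{1/\nu}$.

**Remark 1.** No stability or convergence assumption is made. By (7), the iterate at curvature $m$ cannot reach the minimizer within $\frac12\kappa^{1/\nu}$ steps.

## 4. Explicit Overshoot–Acceleration Boundary

### 4.1 The optimal exponent

**Theorem 2 (Attainment).** Let $\delta\in(0,1)$ and $\nu=\nu(\delta)$. Put $a=(\eta^2/\kappa)^{1/\nu}$ and $\phi(s)=(s+a)^\nu-a^\nu$, where $\eta>0$ is sufficiently small in terms of $\delta$. The stationary method with filter
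$$H(z)=\frac\eta L\,\frac{1-z}{z}\left[\frac1{\phi(1-z)}-\frac1{\phi(1)}\right]$$
is positive and has overshoot at most $\delta$. It satisfies
$$|e_k(q)|\le C\exp(-ck/\kappa^{1/\nu}),\qquad q\in[m,L],\tag{9}$$
where $c,C>0$ depend only on $\delta$.

Let $t(\varepsilon)$ be the first time at which $u_\nu=\varepsilon$. Theorem 1 gives $N_\varepsilon\ge\kappa^{1/\nu}t(\varepsilon)/t_\nu$. Together with (9), this answers the question of the Introduction.

**Corollary 1 (Exact Exponent).** Fix $\delta,\varepsilon\in(0,1)$. The least settling time $N_\varepsilon$ among positive methods with overshoot at most $\delta$ is
$$\Theta\big(\kappa^{1/\nu(\delta)}\big).$$

**Remark 2.** (i) As $\delta$ increases, the exponent takes every value between $1$ and $1/2$.

(ii) A stationary method attains the optimal order, so scheduling nonnegative weights gains at most a constant factor.

(iii) For small $\delta$ the exponent is $1-(1+o(1))\,\delta\log(1/\delta)$.

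### 4.2 Realization by PID stages

The method of Theorem 2 stores all past gradients. The next result replaces it by a cascade with the geometric pole–zero spacing of Oustaloup et al. (2000).

**Theorem 3 (One Stage and Many Stages).** Let $\delta\in(0,1)$.

1) Every method (2) with constant gains $\alpha>0$, $0\le\beta<1$, $\gamma\ge0$ and overshoot at most $\delta$ has $N_{1/2}\ge c\kappa$, where $c>0$ depends only on $\delta$.

2) For each $\nu\in(1,\nu(\delta))$, some product of $O(\log(2\kappa))$ positive PID stages has overshoot at most $\delta$ and satisfies (9). The constants depend only on $\nu$ and $\delta$.

Part 1 does not assume positivity, so it includes large derivative gains.

### 4.3 The role of negative weights

Periodic compensation can overcome limitations of time-invariant control (Khargonekar et al., 1985). The following method alternates between the query points $x_{2n}=a_n$ and $x_{2n+1}=y_n$:
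$$\begin{aligned}
y_{n+1}&=y_n+\rho^2(y_n-y_{n-1})-\alpha\big(\nabla f(y_n)-\nabla f(a_n)+p_n\big),\\
a_{n+1}&=\rho a_n+(1-\rho)y_n,\qquad p_{n+1}=\rho p_n+(1-\rho)\nabla f(y_n).
\end{aligned}\tag{10}$$
It starts from $a_0=y_0=y_{-1}=x_0$ and $p_0=0$, and it has the form (1). It uses a gradient correction like that of Johnson and Zhang (2013) to implement a classical set-point prefilter (Horowitz, 1963).

**Theorem 4 (Necessity of the Sign Condition).** Let $\delta\in(0,1)$, $\alpha=\delta^2/(16L)$ and $\rho=1-\sqrt{\alpha m}$. Then (10) has overshoot at most $\delta$, and
$$|e_{k,j}(q)|\le C\exp\big(-c\delta(k-j)/\sqrt\kappa\big),\qquad q\in[m,L],$$
with absolute constants $c,C>0$.

For stationary methods with negative weights we do not determine the exact exponent. We do show that, for the total error, it agrees with $1/\nu(\delta)$ to first order as $\delta\to0$. The matching upper bound follows by summing (9).

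**Theorem 5 (Stationary Weights of Either Sign).** For each $\eta\in(0,1)$ there is $\delta_0>0$ with the following property. If $0<\delta<\delta_0$, every stationary method with overshoot at most $\delta$ satisfies
$$\sup_{q\in[m,L]}\sum_{k\ge0}|e_k(q)|\ \ge\ c\,\kappa^{1-(1+\eta)\delta\log(1/\delta)},$$
where $c>0$ is absolute.

## 5. Numerical Illustration

The table gives rounded values obtained from the power series of $u_\nu$. They are not used in the proofs. The last column evaluates the bound of Remark 1.

| Overshoot $\delta_\nu$ | Order $\nu$ | Peak time $t_\nu$ | Optimal iteration count | $\frac12\kappa^{1/\nu}$ at $\kappa=10^6$ |
|---|---|---|---|---|
| 0.103 | 5/4 | 3.3 | $\Theta(\kappa^{4/5})$ | $3.2\times10^4$ |
| 0.300 | 3/2 | 3.0 | $\Theta(\kappa^{2/3})$ | $5.0\times10^3$ |
| 0.592 | 7/4 | 3.0 | $\Theta(\kappa^{4/7})$ | $1.3\times10^3$ |

## 6. Conclusion

For methods with nonnegative weights, an overshoot limit fixes the exponent of the condition number, and Bode's ideal loop gives its value. One constant-gain PID stage improves gradient descent by at most a constant factor under such a limit, while a logarithmic cascade approaches the optimal exponent.

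Two questions remain. The first is whether $1/\nu(\delta)$ is also the exact exponent for stationary weights of either sign. The second is whether the upper bound extends to nonquadratic strongly convex functions under a suitable definition of overshoot.

## Appendix A. Proof Details

Auxiliary symbols are local to each proof. The positive constants $c,C$ may change from line to line and never depend on $k$, $q$ or $\kappa$.

### A.1 Proof of Lemma 1

All matrices below are lower triangular, so each entry of a product is a finite sum. Let $\Sigma$ have ones on and below the diagonal. Let $\mathbf H_{k+1,j}=h_{k,j}$, with all other entries zero, and put $G=\Sigma\mathbf H$.

The run satisfies $x=-qG(x-r)$. Hence $x=Tr$ with $T=I-(I+qG)^{-1}$, and so $w=T\Sigma$ and $e=(I-T)\Sigma$. In particular, $T_{k,k-l}=\Delta b_l$.

Differentiation gives $q\,dT/dq=T-T^2$, so $q\,dw/dq=w-Tw$. Its $(k,j)$ entry is (4). The first identity in (5) is the update (1). The second is the $(k,k-l)$ entry of $T=(I-T)qG=q\,e\,\mathbf H$. ∎

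### A.2 Proof of Lemma 2

Put $t_1=(\pi-\theta)/\cos\theta$. On $[0,t_1)$ the function
$$-\chi'(t)=\tfrac2\nu\mathrm e^{-t\sin\theta}\sin(t\cos\theta+\theta)$$
is positive and strictly log-concave. The function $-\psi'$ is the Laplace transform of a positive function, so it is log-convex. Therefore $R=\log(-\chi')-\log(-\psi')$ is strictly concave, and $u_\nu'=(-\psi')(1-\mathrm e^R)$.

The power series gives $u_\nu'(0)=0$ and $u_\nu'(t)<0$ for small $t>0$. Thus $R(0)=0$, $R$ is initially positive, and $R\to-\infty$ at $t_1$. So $R$ has exactly one zero $t_\nu$ in $(0,t_1)$, and $R'(t_\nu)<0$. Consequently $u_\nu$ decreases on $[0,t_\nu]$, increases on $[t_\nu,t_1]$, and has $u_\nu''(t_\nu)>0$.

The damped cosine $\chi$ has its global minimum, which is negative, at $t_1$. Also $\psi$ is positive and decreasing. Hence $u_\nu(t_1)<0$, and $u_\nu(t)>u_\nu(t_1)$ for $t>t_1$. This proves everything except (7).

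The Laplace transform at $s=0$ gives $\int_0^\infty u_\nu=0$, so
$$\int_0^\infty\frac{K(r)}r\,dr=\int_0^\infty\psi=\int_0^\infty\chi=\tfrac2\nu\sin\theta .$$
Let $t=t_\nu/2$ and $y=t\cos\theta$. Then $y<\pi/2$, so $\chi(t)>0$. By the strict Cauchy–Schwarz inequality and $\psi'(t_\nu)=\chi'(t_\nu)$,
$$\psi(t)^2<\int_0^\infty\frac{K(r)}r\,dr\int_0^\infty r\mathrm e^{-rt_\nu}K(r)\,dr=\tfrac4{\nu^2}\mathrm e^{-2t\sin\theta}\sin\theta\,\sin(2y+\theta).$$
Since $\sin\theta\sin(2y+\theta)=\cos^2y-\cos^2(y+\theta)$, the right side is at most $\chi(t)^2$. Hence $u_\nu(t)>0$. ∎

### A.3 Proof of Lemma 3

*Monotonicity.* Let $\nu<\nu'$ and $a=\nu/\nu'$. There is a positive random variable $Y$ with a density and with $\mathbb EY^p=\Gamma(1+p)/\Gamma(1+ap)$ for all $p\ge0$ (Mainardi et al., 2010). Termwise integration, which converges absolutely, gives $u_\nu(t)=\mathbb E\,u_{\nu'}(t^aY)$. Since $u_{\nu'}$ has a unique minimizer, $\delta_\nu<\delta_{\nu'}$.

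*Continuity.* The series $u_\nu(t)$ is jointly continuous in $(\nu,t)$, and $t_1$ from A.2 is continuous on $(1,2]$. Hence $\delta_\nu=-\min_{[0,t_1]}u_\nu$ is continuous. It tends to $1$ as $\nu\to2$, because $u_2=\cos$ and $t_1\to\pi$.

*The limit $\nu\to1$.* Put $\sigma=\nu-1$ and $\Lambda=\log(1/\sigma)$. It suffices to show $\delta_\nu\sim\sigma/\Lambda$.

We have $\int K=\psi(0)=2/\nu-1<1$, and $K(r)\le\sigma/(1-r)^2$ for $r<1$. Splitting $\psi$ at $r_0=\max\{0,1-1/(2t)\}$ gives
$$u_\nu(t)\ge\chi(t)-\mathrm e^{1/2-t}-\sigma I(t),\qquad I(t)=\int_0^{r_0}\frac{\mathrm e^{-rt}}{(1-r)^2}\,dr .$$
The function $I$ is bounded, and $I(t)\sim1/t$ as $t\to\infty$.

For $t\le3\Lambda$ we have $\chi(t)=(2+o(1))\mathrm e^{-t}$ uniformly, so $u_\nu(t)\ge\mathrm e^{-t}/4-\sigma I(t)$. This can be negative only if $t\ge\Lambda-O(1)$. For $t>3\Lambda$ we have $u_\nu(t)\ge-O(\sigma^2)-\sigma I(t)$. Therefore $\delta_\nu\le(1+o(1))\sigma/\Lambda$.

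Conversely, $K(r)\ge(1-o(1))\sigma r^\sigma$ on $(0,1)$. Take $t=(1+\eta)\Lambda$ with any fixed $\eta>0$. Then $\psi(t)\ge(1-o(1))\sigma/t$ and $\chi(t)=o(\sigma/\Lambda)$, which gives the matching lower bound. ∎

### A.4 Proof of Lemma 4

Let $p=\lfloor n/2\rfloor$. Every pair with $i+l\le n$ has $i\le p$ or $l\le p$, and every pair with $i,l\le p$ has $i+l\le n$. By inclusion–exclusion,
$$B_n(a,b)=\sum_{l=1}^pa_{n-l}\Delta b_l+\sum_{i=1}^pb_{n-i}\Delta a_i-a_pb_p .$$
The entries with index above $p$ occur linearly, with nonnegative coefficients. Replacing them by the corresponding entries of $c$ therefore does not decrease $B_n$.

The resulting sequences $\tilde a,\tilde b$ are nondecreasing and bounded by $c$. By the second formula for $B_n$ and symmetry, $B_n(\tilde a,\tilde b)\le B_n(c,\tilde b)\le B_n(c,c)$. ∎

### A.5 Proof of Theorem 1

Put $\omega=t_\nu(q/L)^{1/\nu}$ and $c_l(q)=W(\omega l)$. For $p>0$, the Laplace transform of $t\mapsto W(p^{1/\nu}t)$ is $\tau/s$, where $\tau=p/(s^\nu+p)$. Inverting the identity $p\,\partial_p\tau=\tau-\tau^2$, and using that $\omega^\nu$ is proportional to $q$, gives
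$$q\frac{d}{dq}c_n=c_n-\int_0^{\omega n}W(\omega n-t)W'(t)\,dt .\tag{11}$$

We prove by induction on $n$ that $w_{j+n,j}(q)\le c_n(q)$ for all $j$ and all $q\in[m,L]$ with $qn^\nu\le L$. This is (8). For $n=0$ both sides vanish.

Let $n\ge1$ and $q\in[m,L/n^\nu]$, so that $\omega n\le t_\nu$. Define $a,b$ as in Lemma 1. The induction hypothesis gives $a_l,b_l\le c_l$ for $l<n$. Together with (7), it also gives
$$e_{i+l,i}(q)\ge u_\nu(t_\nu/2)>0\qquad\text{for all }i\ge0,\ l\le n/2 .$$
The weights are nonnegative, so (5) shows that $a$ and $b$ are nondecreasing up to index $\lfloor n/2\rfloor$. Since $W$ increases on $[0,t_\nu]$, Lemma 4 and a lower Riemann–Stieltjes sum yield
$$B_n(a,b)\le B_n(c,c)\le\int_0^{\omega n}W(\omega n-t)W'(t)\,dt .$$

Let $D=c_n-w_{j+n,j}$. Subtracting (4) from (11) gives $qD'(q)\le D(q)$. Thus $D(q)/q$ is nonincreasing on $[m,L/n^\nu]$. At the right endpoint $c_n=W(t_\nu)=1+\delta$, so the overshoot bound gives $D\ge0$ there. Hence $D\ge0$ on the whole interval. ∎

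### A.6 Proof of Theorem 2

*Positivity.* With $s=1-z$,
$$\phi(s)/s=\nu\int_0^1(a+y-yz)^{\nu-1}\,dy .$$
As a series in $z$, this has a positive constant term and negative remaining coefficients. Its reciprocal therefore has positive coefficients. Subtracting $(1-z)/\phi(1)$ removes the constant term and increases the linear term. Hence all $h_j>0$.

*The response.* Assume $\eta\le1/2$ and put
$$p=\frac{\eta q/L}{1-\eta q/(L\phi(1))},\qquad \omega^\nu=p-a^\nu,\qquad b=a/\omega .$$
Since $\phi(1)\ge1$, we have $\eta/\kappa\le p\le2\eta$. It follows that $p/2\le\omega^\nu\le p$ and $b^\nu\le2\eta$. Formula (3) becomes
$$\mathcal E_q=\Big(1+\frac p{\phi(1)}\Big)\frac1s\left[1-\frac{(1+b^\nu)\,\omega^\nu}{(s+a)^\nu+\omega^\nu}\right].$$
The part after the first factor is the Laplace transform of $v(\omega t)$, where
$$v(t)=1-(1+b^\nu)\int_0^t\mathrm e^{-br}W'(r)\,dr=(1+b^\nu)\int_t^\infty\mathrm e^{-br}W'(r)\,dr .$$
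Expanding $\mathrm e^{-(1-z)t}$ in powers of $z$ gives
$$e_k=\Big(1+\frac p{\phi(1)}\Big)\int_0^\infty v(\omega t)\pi_k(t)\,dt,\qquad \pi_k(t)=\frac{\mathrm e^{-t}t^k}{k!}.\tag{12}$$
Since $W'$ is integrable, $|v(t)|\le C\mathrm e^{-bt}$. Thus $|e_k|\le C(1+a)^{-k}$, which proves (9).

*Overshoot.* Let $D=u_\nu+\delta$. By Lemma 2, $D(t)\ge c\min\{1,(t-t_\nu)^2\}$. Integration by parts gives
$$v(t)+\delta\ge\mathrm e^{-bt}D(t)+b\int_0^t\mathrm e^{-br}D(r)\,dr-2b^\nu .$$
For $|t-t_\nu|\le t_\nu/2$ and small $b$, the middle term is at least $cb\ge2b^\nu$. For the remaining $t$ we use that $v\to u_\nu$ uniformly as $b\to0$. Hence, for small $\eta$,
$$v(t)+\delta\ge c\min\{1,(t-t_\nu)^2\}\qquad(t\ge0).$$

Each $\pi_k$ is a probability density, and Stirling's formula gives $\pi_k(t)\le C/\sqrt t$ uniformly in $k$. For a small constant $c_1$, the interval $|\omega t-t_\nu|\le c_1\sqrt\omega$ therefore has $\pi_k$-mass at most $1/2$. So the integral in (12) is at least $-\delta+c\omega$, and
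$$e_k\ge-\delta+c\omega-2\omega^\nu .$$
Since $\nu>1$, this is at least $-\delta$ for small $\eta$. ∎

### A.7 Proof of Theorem 3

**Part 1.** From $e_1(L)\ge-1$ we get $\alpha+\gamma\le2/L$. Take $q=\max\{m,(1-\beta)L\}$, $\omega=\sqrt{\alpha q}$ and $d=1-\beta+\gamma q\le3q/L$. With $v_k=(e_k-e_{k-1})/\omega$, for $k\ge1$,
$$v_{k+1}=(1-d)v_k-\omega e_k,\qquad e_{k+1}=e_k+\omega v_{k+1},\qquad |1-e_1|\le2q/L .$$

Suppose that $\omega L/q\to\infty$ along a sequence of instances with overshoot at most $\delta$. Since $\omega^2\le2q/L$, we get $\omega\to0$. Also $d=o(\omega)$ and $(e_1,v_1)\to(1,0)$. The one-step matrix is a rotation through $\omega$ up to an error $o(\omega)$. Hence $e_{\lfloor\pi/\omega\rfloor}\to-1$, contradicting $\delta<1$. Therefore $\alpha\le Cq/L^2$.

The weights are $h_0=\alpha+\gamma$ and $h_j=\beta^{j-1}(\alpha\beta-\gamma(1-\beta))$ for $j\ge1$. Since $\min\{\kappa,1/(1-\beta)\}=L/q$,
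$$\sum_{j\le\kappa}|h_j|\le\alpha+2\gamma+\alpha L/q\le C/L .$$
By (1), $|1-e_k(m)|\le(1+C/\kappa)^k-1$ for $k\le\kappa$. This is below $1/2$ for $k\le c\kappa$.

**Part 2.** For small $\eta>0$ put $n=\lceil\eta^{-1}\log(\kappa^{1/\nu}/\eta^2)\rceil$, $a=\mathrm e^{-n\eta}$ and
$$H(z)=\frac{\eta^\nu}L\prod_{l=1}^n\frac{1+a+\mathrm e^{-(l+1-\nu)\eta}-z}{1+a+\mathrm e^{-l\eta}-z}.$$
Each factor equals $(A-z)/(B-z)$ with $A>B>1$. It is the positive PID stage with $\beta=\gamma=1/B$ and $\alpha=(A-1)/B$. The prefactor can be absorbed into one stage.

Let $|z|\le1+a$ and $\sigma=1+a-z$, so that $\operatorname{Re}\sigma\ge0$. The logarithm of the product is
$$\int_S\frac{\mathrm e^y}{\sigma+\mathrm e^y}\,dy,\qquad S=\bigcup_{l=1}^n[-l\eta,\,-l\eta+(\nu-1)\eta].$$
The integrand has total variation at most $\pi/2$, because $|\sigma+\mathrm e^y|^2\ge|\sigma|^2+\mathrm e^{2y}$. The primitive of $\mathbf 1_S-(\nu-1)$ on $[\log a,0]$ is bounded by $\eta$ and vanishes at both ends. Integration by parts gives
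$$H(z)=\frac{\eta^\nu}L\Big(\frac{\sigma+1}{\sigma+a}\Big)^{\nu-1}\mathrm e^{r(z)},\qquad |r(z)|\le\pi\eta/2 .$$

Put $\omega=\eta(q/L)^{1/\nu}$, $b=a/\omega\le\eta$ and $\zeta=(1-z)/\omega$. Then (3) becomes
$$\mathcal E_q=\frac1{1-z+\omega}+\frac V\omega,\qquad V=\frac{P-U}{(\zeta P+U)(\zeta+1)},$$
where $P=(\zeta+2b)^{\nu-1}$ and $U=z(\sigma+1)^{\nu-1}\mathrm e^{r(z)}$.

All limits below are as $\eta\to0$, uniformly in $q$ and $\kappa$. The function $U$ is bounded. For bounded $\zeta$ we have $U\to1$ and $\zeta P-(\zeta+b)^\nu\to0$. Also $\operatorname{Re}(\zeta+b)\ge0$, and $s^\nu+1$ has no zero in the closed right half-plane. For large $|\zeta|$ the term $\zeta P$ dominates $U$. Thus, for small $\eta$ and throughout the disc,
$$|\zeta P+U|\ge c(1+|\zeta|)^\nu,\qquad |V|\le C(1+|\zeta|)^{-2}.$$

Cauchy's formula on the circle $z=(1+a)\mathrm e^{-\mathrm i\omega y}$ gives
$$e_k=(1+\omega)^{-k-1}+\frac{(1+a)^{-k}}{2\pi}\int_{-\pi/\omega}^{\pi/\omega}V\mathrm e^{\mathrm i\omega ky}\,dy .$$
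On this circle $|\zeta|\ge2|y|/\pi$. Hence $|e_k|\le C(1+a)^{-k}$, which proves (9).

For fixed $y$ we have $\zeta\to\mathrm iy$, so $V$ tends to the Laplace transform of $u_\nu(t)-\mathrm e^{-t}$ at $\mathrm iy$. Dominated convergence and Fourier inversion give, uniformly in $k$,
$$e_k=(1+\omega)^{-k-1}+(1+a)^{-k}\big[u_\nu(\omega k)-\mathrm e^{-\omega k}+o(1)\big].$$
Since $(1+\omega)^{-k-1}\ge\mathrm e^{-\omega k}-\omega$, we obtain $e_k\ge-\delta_\nu-o(1)$. As $\delta_\nu<\delta$, a small fixed $\eta$ suffices. ∎

### A.8 Proof of Theorem 4

Renumber the rounds so that $y_0$ is the first $y$-query after the shift. Let $\sigma=1$ if the shift falls between the queries $a_0$ and $y_0$, and let $\sigma=0$ otherwise. Then $p_n=q(a_n-1+\rho^n)$, and the bracket in (10) equals $q(y_n-1+\rho^n-\sigma\mathbf 1_{n=0})$.

Define $\theta\in[0,\pi/2]$ by $\alpha q=(1-\rho)^2+4\rho\sin^2(\theta/2)$, and put
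$$D=1-2\rho z\cos\theta+\rho^2z^2,\qquad Q=\frac{\alpha qz}D,\qquad F=\frac{(1-\rho)z}{1-\rho z}.$$
The generating functions of $y_n$ and $a_n$ are $Y$ and $FY$, where
$$Y=\frac{QF}{1-z}+\sigma Q=\frac1{1-z}\cdot\frac{QF\,(1+\rho z)}{1+\rho}+Q\Big(\frac{\rho F}{1+\rho}+\sigma\Big).\tag{13}$$

*Overshoot.* The generating function of the Fejér kernel gives
$$\frac{1+\rho z}{(1-\rho z)D}=\sum_{n\ge0}\frac{\sin^2((n+1)\theta/2)}{\sin^2(\theta/2)}\,\rho^nz^n .$$
Since $Q(1)=F(1)=1$, the first term on the right of (13) has coefficients in $[0,1]$.

Let $U_n=\sin((n+1)\theta)/\sin\theta$. The coefficients $\alpha q\rho^nU_n$ of $Q$ are bounded in modulus by
$$(1-\rho)^2(n+1)\rho^n+2\rho\tan(\theta/2)\le(1+\sqrt2)\sqrt{\alpha L}.$$
The last bracket in (13) has nonnegative coefficients with sum at most $3/2$. Hence $y_n\le1+4\sqrt{\alpha L}=1+\delta$. The averages $a_n$ obey the same bound.

*Decay.* The series $(1-Q)/(1-z)=(1-\rho^2z)/D$ has coefficients $\rho^n(U_n-\rho U_{n-1})$. Their moduli are at most $\rho^n(\sqrt2+(1-\rho)n)\le C\rho^{n/2}$. Since $\rho\ge3/4$, multiplication by $F$ or by $1-z$ preserves such a bound up to an absolute constant. Now use
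$$\frac1{1-z}-Y=\frac1{1-\rho z}+F\,\frac{1-Q}{1-z}-\sigma Q,\qquad \frac1{1-z}-FY=\frac1{1-\rho z}+F\Big(\frac1{1-z}-Y\Big).$$
These give $|1-y_n|+|1-a_n|\le C\rho^{n/2}$. Finally, $1-\rho=\delta/(4\sqrt\kappa)$. ∎

### A.9 Proof of Theorem 5

Let $J\ge1$ be the supremum in the statement. We may assume that it is finite.

**Step 1: Reduction to a scale-invariant class.** Put $G=zH/(1-z)$ and $S_q=(1-z)\mathcal E_q=1/(1+qG)$. Each $S_q$ with $q\in[m,L]$ is analytic in the unit disc. So $G$ is meromorphic there and omits $[-1/m,-1/L]$. Hence
$$\phi(s)=\frac{1+mG}{1+LG}\bigg|_{z=1/(1+s)}$$
is analytic for $\operatorname{Re}s>0$ and omits $(-\infty,0]$.

For $p>0$ and $q=(m+pL)/(1+p)$,
$$X_p(s):=\frac{\phi}{s(\phi+p)}=\frac1{1+p}\left[\frac m{qs}+\Big(1-\frac mq\Big)\frac{S_q}s\right].$$
Here $S_q/s$ is the Laplace transform of $\sum_ke_k(q)\pi_k(t)$, with $\pi_k$ as in (12). Therefore every $X_p$ is the Laplace transform of a bounded function that is at least $-\delta$. Each rescaling $\phi_\tau(s)=\phi(\mathrm e^\tau s)/\phi(\mathrm e^\tau)$, $\tau\in\mathbb R$, has the same property.

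As a function on the disc, $\sqrt\phi$ has positive real part and equals $1$ at $z=0$. Harnack's inequality gives $\phi(1)\ge1/9$. At $s_0=1/(2J)$ we have $|S_m|\le1/2$, so $1/\phi=\kappa-(\kappa-1)S_m\ge\kappa/2$. Thus
$$\phi(1)/\phi(s_0)\ge\kappa/18.\tag{14}$$

**Step 2: A local estimate.** Let $\ell(\tau)=\log\phi(\mathrm e^\tau)-\tau$ and $d_\tau(s)=\ell(\tau+\log s)-\ell(\tau)$, so that $\phi_\tau(s)=s\,\mathrm e^{d_\tau(s)}$. We claim that if $\omega\ge\sqrt\delta$ and $\ell'(\tau)\ge-\omega$, then
$$|d_\tau(s)|\le10\,\omega|s|\qquad\text{for }\operatorname{Re}s\ge1,\ \ \omega|s|\le1/30.\tag{15}$$

Put $Z=\phi_\tau/(s(1+\omega\phi_\tau))$ and $Y=Z+\delta/(\omega s)$. By Step 1 with $p=1/\omega$, $Y$ is the Laplace transform of a nonnegative function. Direct calculation gives $|Y(1)-1|\le\omega$ and $-Y'(1)\le3\omega$. Positivity gives $|Y'(s)|\le-Y'(1)$ for $\operatorname{Re}s\ge1$. Hence $|Z-1|\le5\omega|s|$. Since $\mathrm e^{-d_\tau}=1/Z-\omega s$, we get $|\mathrm e^{-d_\tau}-1|\le7\omega|s|$. As $d_\tau(1)=0$, this implies (15).

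**Step 3: A shortest interval of excess growth.** Put $\Lambda=\log(1/\delta)$, $\sigma=(1+\eta)\delta\Lambda$ and $F(\tau)=\ell(\tau)-\sigma\tau$. We claim that, for a constant $M=M(\eta)\ge1$ and small $\delta$,
$$F(\tau_2)-F(\tau_1)<M\sqrt\delta\qquad(\tau_1<\tau_2).\tag{16}$$
Together with (14), this gives $\kappa/18\le\mathrm e^{M\sqrt\delta}(2J)^{1+\sigma}$, which proves the theorem.

Suppose that (16) fails on some interval, and pass to a shortest subinterval $[\tau_1,\tau_2]$ on which it fails. There $F$ rises by exactly $M\sqrt\delta$ and stays between its endpoint values. In particular $\ell'\ge0$ at both endpoints, so (15) holds at both with $\omega=\sqrt\delta$.

For each $\tau\in[\tau_1,\tau_2]$ there is $\tau'\in[\tau-1,\tau]$ with $\ell'(\tau')\ge-M\sqrt\delta$. Indeed, take $\tau'=\tau_1$ if $\tau\le\tau_1+1$, and use the mean value theorem otherwise. We have $d_\tau(s)=d_{\tau'}(\mathrm e^{\tau-\tau'}s)-d_{\tau'}(\mathrm e^{\tau-\tau'})$. Hence
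$$|d_\tau(s)|\le CM\sqrt\delta\,|s|\quad\text{on }\mathcal C=\{\operatorname{Re}s=1,\ |s|\le\delta^{-1/4}\}.$$

**Step 4: Testing the overshoot bound.** Fix a smooth probability density $\xi$ with compact support in $(1,1+\eta/2)$. The function $\tilde\xi(s)=\int\mathrm e^{st}\xi(t)\,dt$ decreases faster than any power on $\operatorname{Re}s=1$. Write $\langle X\rangle=\frac1{2\pi\mathrm i}\int_{\mathcal C}\tilde\xi X\,ds$, and put $A=\Lambda/(s+\Lambda)$, so that $|A|\le1$.

For $\phi_\tau$ and $p=\Lambda$, on $\mathcal C$,
$$\Lambda X_\Lambda=\frac A{1-A(1-\mathrm e^{-d_\tau})}=A+A^2d_\tau+O(|d_\tau|^2).$$
On the whole line $\operatorname{Re}s=1$, positivity gives $|X_\Lambda|\le X_\Lambda(1)+2\delta\le3$. Truncating Parseval's formula to $\mathcal C$ therefore costs $O(\delta)$, and
$$\langle\Lambda X_\Lambda\rangle\ge-\delta\Lambda-O(\delta),\qquad \langle A\rangle=\int\xi(t)\Lambda\mathrm e^{-\Lambda t}\,dt+O(\delta)=O(\delta).$$
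It follows that
$$\langle A^2d_\tau\rangle\ge-\delta\Lambda-C_2\delta,\tag{17}$$
where $C_2$ depends only on $\xi$ and $M$.

Let $B=\tau_2-\tau_1$. Then
$$\int_{\tau_1}^{\tau_2}d_\tau(s)\,d\tau=(\sigma B+M\sqrt\delta)\log s+\int_1^s\big(d_{\tau_2}(s')-d_{\tau_1}(s')\big)\frac{ds'}{s'},$$
because both sides vanish at $s=1$ and have the same derivative. On $\mathcal C$ the last integral has modulus at most $20\sqrt\delta\,|s|$.

By dominated convergence, as $\delta\to0$,
$$\langle A^2\log s\rangle\to-\int\frac{\xi(t)}t\,dt<-\frac1{1+\eta/2}.$$
The limit is evaluated by integration by parts, using that $(\log s)/s$ is the Laplace transform of $-\log t$ plus a constant.

Integrating (17) over $[\tau_1,\tau_2]$ now gives
$$\frac{(1+\eta)\delta\Lambda B+M\sqrt\delta}{1+\eta/2}\le(\Lambda+C_2)\delta B+C_1\sqrt\delta,$$
where $C_1$ depends only on $\xi$. Choose $M=2C_1+1$. Since $\Lambda\to\infty$, this inequality is false for small $\delta$, whatever the value of $B$. This contradiction proves (16). ∎
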